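\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\ai}{a_\infty}

\begin{document}

\title{\LARGE \bf A simpler asymptotic analysis of a threshold model on complete, star and odd ring graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold model is considered in which one radical agent tries to mobilize a network whose thresholds evolve by averaging. Garulli and Giannitrapani classified its limiting behaviors, under two decision rules, on the complete graph, on the star centered at the radical, and on the odd ring with self-confidence $\beta\geq1$. This paper gives a short, self-contained proof of that classification. The four theorems on complete and star graphs are read off from one lemma, which uses only the order of two thresholds. The two theorems on rings follow from the maximum principle and the sign of one Fourier mode. Some of the original statements are corrected: they fail at certain boundary values, in degenerate cases of two logarithmic criteria, for complete graphs with two or three agents under the weighted rule, and at one misprinted bound.
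\end{abstract}

\section{Introduction}
\label{sec:introduction}

Whether one committed individual can set a whole group in motion depends both on how people revise their opinions and on how they turn opinions into actions. The first process is commonly described by repeated averaging, after DeGroot \cite{DeGroot74}. For the second, Granovetter \cite{G78} proposed that a person acts once participation reaches a personal threshold.

Threshold dynamics on networks has been studied from several angles. Its limit cycles are described in \cite{ADO12}. The ability of cohesive groups to retain an action is analyzed in \cite{M00} and, for actions coupled with continuous opinions, in \cite{MCVLM26}. Thresholds that are themselves averaged were used in \cite{H14} to study political unrest. The resulting equations were solved for stars, rings and infinite paths in \cite{LHTM12}.

Garulli and Giannitrapani \cite{GG16}, extending their work with Valentini \cite{GGV15}, added a self-confidence parameter $\beta$ and considered two ways of measuring the activity of the neighbors. Their main result is a classification of the limiting behaviors in six theorems, two for each of the complete graph, the star centered at the radical, and the odd ring with $\beta\geq1$. A journal version appeared as \cite{GG18}. All comparisons below are with the arXiv text \cite{GG16}, and have not been checked against the journal text.

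This paper proves the six theorems, with the corrections listed below, by a simpler route.
\begin{itemize}
\item[-] On complete and star graphs, \cite{GG16} uses four separate case analyses. These rely on estimates of rational functions of $n$ and $\beta$, several of which are left to the reader. Here one order argument (Lemma~\ref{lem:race}) covers all four cases, and those estimates are not needed.
\item[-] On the ring, \cite{GG16} follows the active arc through its successive enlargements. Here the final arc is identified directly (Lemma~\ref{lem:reach}): an agent with a low threshold must have had a neighbor with a low threshold, and by induction that neighbor was active.
\item[-] The ring theorems depend on the fact that a threshold falls below its limit exactly when the agent is at distance less than $n/4$ from the radical. The computation behind this fact is omitted in \cite{GG16}. It is proved here by a short reflection argument (Lemma~\ref{lem:ring}).
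\end{itemize}

Several ingredients come from \cite{GG16} and are rederived below: the explicit formulas for the thresholds, their ordering along the ring, and the idea of comparing two exit times, used there for the star. The index $J$ of Lemma~\ref{lem:reach} plays the role of the radius of diffusion of \cite{LHTM12}, and the persistence of the final arc is a cohesion argument as in \cite{M00}. Applying the maximum principle to a derivative is a known way to prove monotonicity of heat kernels \cite{ACMM18}. Comparing a solution with its mirror image is the idea of the method of moving planes \cite{GNN79}.

Theorems~\ref{th:ca}--\ref{th:rb} are numbered as in \cite{GG16}, and every parameter value treated there is settled here. The conclusions differ only where the printed ones are false or undefined. This concerns complete graphs with two or three agents (Remark~\ref{rem:complete}), boundary and degenerate cases on the star (Remarks~\ref{rem:sa} and~\ref{rem:sb}), and interval endpoints and a misprint on the ring (Remark~\ref{rem:ring}).

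Section~\ref{sec:formulation} recalls the model. Section~\ref{sec:two} contains the lemma that is applied to the complete graph in Section~\ref{sec:complete} and to the star in Section~\ref{sec:star}. The ring is treated in Section~\ref{sec:ring}, and Section~\ref{sec:conclusions} closes the paper.

\section{Problem formulation}
\label{sec:formulation}

The agents are the $n\geq2$ vertices of a connected undirected graph. The neighborhood $\mathcal{N}_i$ of agent $i$ includes $i$ and has $n_i$ elements. Each agent has a threshold $\theta_i(t)$ and an action $a_i(t)\in\{0,1\}$, and is \emph{active} when $a_i(t)=1$. The dynamics is
\begin{equation}
\label{eq:model}
\theta(t+1)=F\theta(t),\qquad
a_i(t+1)=1 \iff \theta_i(t+1)\leq \big(Ga(t)\big)_i .
\end{equation}
The number $(Ga(t))_i$ is the \emph{activity level} seen by agent $i$. The matrices $F$ and $G$ are row stochastic, with $f_{ij}=g_{ij}=0$ for $j\notin\mathcal{N}_i$. Given $\beta>0$,
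$$
f_{ii}=\frac{\beta}{\beta+n_i-1},\qquad
f_{ij}=\frac{1}{\beta+n_i-1}\quad\text{for } j\in\mathcal{N}_i\setminus\{i\}.
$$
There are two choices of $G$:
\begin{itemize}
\item[a)] \emph{Weighted Activity Level (WAL)}: $G=F$;
\item[b)] \emph{Uniform Activity Level (UAL)}: $g_{ij}=1/n_i$ for $j\in\mathcal{N}_i$.
\end{itemize}
Agent 1 is the \emph{radical} and the others are \emph{ordinary}. Throughout the paper,
$$
\theta(0)=[0,\ \tau,\dots,\tau]',\qquad a(0)=e:=[1,\ 0,\dots,0]',\qquad 0<\tau<1 .
$$
Since $0<\theta_i(t)\leq\tau<1$ for $t\geq1$, the action vectors $0$ and $\1=[1,\dots,1]'$ are absorbing.

The aim is to find $\ai=\lim_{t\to\infty}a(t)$, when it exists. Put $\bar e=\1-e$. The network is \emph{frozen} if $a(t)=e$ for all $t$. It \emph{alternates} if $a(t)=e$ for all even $t$ and $a(t)=\bar e$ for all odd $t$. By convention, $\min\emptyset=\infty$.

\section{Graphs with two classes of agents}
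\label{sec:two}

Let the graph be complete, or a star centered at the radical. By symmetry the ordinary agents share one action and one threshold $y(t)$. Write $x(t)=\theta_1(t)$ and
$$
u=1-f_{11}=\frac{n-1}{\beta+n-1},\qquad v=f_{21},\qquad b=g_{11},\qquad g=g_{21}.
$$
The activity levels seen by the radical and by an ordinary agent are $(b,g)$ in state $e$, and $(1-b,1-g)$ in state $\bar e$. The threshold update is $(x,y)\mapsto((1-u)x+uy,\ vx+(1-v)y)$. It preserves $vx+uy$ and multiplies $y-x$ by $\lambda=1-u-v\in(-1,1)$. Hence, with $r=u/v$,
\begin{equation}
\label{eq:xy}
x(t)=\tau\,\frac{r(1-\lambda^t)}{r+1},\qquad
y(t)=\tau\,\frac{r+\lambda^t}{r+1},\qquad
y(t)-x(t)=\tau\lambda^t .
\end{equation}
Both thresholds tend to $c=\tau r/(r+1)$. The parameters take the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $v$ & $r$ & $\lambda$ & $(b,g)$, WAL & $(b,g)$, UAL\\
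\midrule
complete & $\frac{1}{\beta+n-1}$ & $n-1$ & $\frac{\beta-1}{\beta+n-1}$ & $(1-u,\,v)$ & $(\frac1n,\frac1n)$\\[2mm]
star & $\frac{1}{\beta+1}$ & $\frac{(n-1)(\beta+1)}{\beta+n-1}$ & $\frac{\beta^2-(n-1)}{(\beta+1)(\beta+n-1)}$ & $(1-u,\,v)$ & $(\frac1n,\frac12)$\\[1mm]
\bottomrule
\end{tabular}
\end{center}
In all four cases,
\begin{equation}
\label{eq:order}
b+g\leq1,\qquad g\leq\tfrac12\ \text{ if }\lambda\geq0,\qquad b\leq g\ \text{ if }\lambda\leq0 .
\end{equation}
For UAL this holds because $b\leq g\leq\frac12$. For WAL, the first inequality is $r\geq1$, and the other two then follow from $b-g=\lambda$.

\begin{lemma}
\label{lem:race}
On the complete graph or the star, in either setting, define $T_0$ and $T_1$ as follows.
\begin{itemize}
\item[i)] For $\lambda\geq0$: \ $T_0=\min\{t\geq1: x(t)>b\}$, \ $T_1=\min\{t\geq1: y(t)\leq g\}$.
\item[ii)] For $\lambda\leq0$: \ $T_0=\min\{\text{odd } t\geq1: y(t)>g\}$, \ $T_1=\min\{\text{even } t\geq2: y(t)\leq 1-g\}$.
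\end{itemize}
Either definition may be used when $\lambda=0$. If $T_0=T_1=\infty$, the network is frozen in case i) and alternates in case ii). Otherwise, $\ai=\1$ if $T_1\leq T_0$, and $\ai=0$ if $T_0<T_1$.
\end{lemma}

\begin{proof}
i) The state is $e$ before time $T=\min\{T_0,T_1\}$. If $T_1<T_0$ then $a(T)=\1$, and if $T_0<T_1$ then $a(T)=0$. If $T_0=T_1<\infty$, then $a(T)=\bar e$. In that case \eqref{eq:xy} and \eqref{eq:order} give
$$
x(T+1)\leq y(T+1)\leq y(T)\leq g\leq\min\{1-b,\,1-g\},
$$
so $a(T+1)=\1$.

ii) Suppose that the state has followed the pattern $e,\bar e,e,\dots$ before time $t$. The ordinary agents leave the pattern at time $t$ exactly when $t$ satisfies the condition defining $T_0$ or $T_1$. Thus, if the network alternates, $T_0=T_1=\infty$. Otherwise let $t$ be the first time at which some agent leaves the pattern, so that $T_0,T_1\geq t$. By \eqref{eq:xy}, $y(t)\leq x(t)$ for odd $t$, and $x(t)\leq y(t)$ for even $t$. By \eqref{eq:order}, $b\leq g\leq 1-b$.

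Assume first that the ordinary agents leave the pattern at time $t$.
\begin{itemize}
\item[-] If $t$ is odd, then $x(t)\geq y(t)>g\geq b$. So $a(t)=0$ and $T_0=t<T_1$.
\item[-] If $t$ is even, then $x(t)\leq y(t)\leq1-g\leq1-b$. So $a(t)=\1$ and $T_1=t<T_0$.
\end{itemize}
Assume now that only the radical leaves it, so that $T_0,T_1>t$. Recall that $y(t+1)$ is an average of $x(t)$ and $y(t)$.
\begin{itemize}
\item[-] If $t$ is odd, then $a(t)=\1$ and $y(t)\leq x(t)\leq b\leq1-g$. So $T_1=t+1<T_0$.
\item[-] If $t$ is even, then $a(t)=0$ and $y(t)\geq x(t)>1-b\geq g$. So $T_0=t+1<T_1$. \qedhere
\end{itemize}
\end{proof}

\begin{corollary}
\label{cor:window}
Let $(c_-,c_+)=(g,b)$ if $\lambda>0$, and $(c_-,c_+)=(1-g,g)$ if $\lambda<0$. Assume $c_-\leq c_+$. Then $\ai=\1$ if $c<c_-$, and $\ai=0$ if $c>c_+$. If $c_-\leq c\leq c_+$, the network is frozen for $\lambda>0$ and alternates for $\lambda<0$.
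\end{corollary}

\begin{proof}
By \eqref{eq:xy}, the sequence tested in $T_1$ decreases strictly to $c$, and the one tested in $T_0$ increases strictly to $c$. So $T_1<\infty$ if and only if $c<c_-$, and $T_0<\infty$ if and only if $c>c_+$.
\end{proof}

\section{Complete graph}
\label{sec:complete}

Here $c=\frac{n-1}{n}\tau$, and $\lambda$ has the sign of $\beta-1$.

\subsection{Weighted activity level}

Set
$$
\gamma_1(\beta)=\frac{n}{(n-1)(\beta+n-1)},\qquad
\gamma_2(\beta)=\beta\,\gamma_1(\beta),\qquad
\gamma_3(\beta)=\frac{1}{\beta+n-2}.
$$

\begin{theorem}
\label{th:ca}
Consider \eqref{eq:model} on the complete graph, in the WAL setting.
\begin{itemize}
\item[i)] Let $\beta>1$. Then $\ai=\1$ if $\tau<\gamma_1(\beta)$, $\ai=0$ if $\tau>\gamma_2(\beta)$, and the network is frozen otherwise.
\item[ii)] Let $\beta\leq1$ and $n\geq4$. Then $\ai=\1$ if $\tau\leq\gamma_3(\beta)$, and $\ai=0$ otherwise.
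\end{itemize}
\end{theorem}

\begin{proof}
i) Apply Corollary~\ref{cor:window}: one has $g<b$, and $c=g,\,b$ correspond to $\tau=\gamma_1,\,\gamma_2$.

ii) Apply Lemma~\ref{lem:race}, ii). Since $y(1)=(1-v)\tau$, one has $T_0=1$ if and only if $\tau>g/(1-v)=\gamma_3$. If $\tau\leq g/(1-v)$, then $v\leq\frac12$ and $g\leq\frac13$ give $y(2)\leq\tau\leq2g\leq1-g$, so $T_1=2<T_0$.
\end{proof}

\begin{remark}
\label{rem:complete}
Item ii) appears in \cite{GG16} with no condition on $n$, but it is false for $n=2,3$. For those values the outcome is given by Lemma~\ref{lem:race}, ii). Take $n=3$, $\beta=\frac1{10}$ and $\tau=\frac9{10}<\gamma_3$. Then $g=\frac{10}{21}$ and $y(t)=\frac{3}{10}\big(2+(-\frac37)^t\big)$, so $y(1)\leq g$, $y(2)>1-g$ and $y(3)>g$. Hence $\ai=0$. For $n=2$ and $\beta<1$, Corollary~\ref{cor:window} gives alternation whenever $\frac{2\beta}{\beta+1}\leq\tau<1$.
\end{remark}

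\subsection{Uniform activity level}

Set $\eta(\beta)=\dfrac{\beta+n-1}{n(\beta+n-2)}$.

\begin{theorem}
\label{th:cb}
Consider \eqref{eq:model} on the complete graph, in the UAL setting.
\begin{itemize}
\item[i)] Let $\beta>1$. Then $\ai=\1$ if $\tau<\frac1{n-1}$, $\ai=0$ if $\tau>\frac1{n-1}$, and the network is frozen if $\tau=\frac1{n-1}$.
\item[ii)] Let $\beta\leq1$. Then $\ai=\1$ if $\tau\leq\eta(\beta)$, and $\ai=0$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
i) Apply Corollary~\ref{cor:window} with $b=g=\frac1n$.

ii) For $n\geq3$ one has $v\leq\frac12$ and $g\leq\frac13$, so the proof of Theorem~\ref{th:ca}, ii) applies, with $g/(1-v)=\eta$. For $n=2$ one has $\tau<1\leq\eta$ and $c<\frac12=g$. Then $T_1<\infty=T_0$ in Lemma~\ref{lem:race}, ii).
\end{proof}

\section{Star graph}
\label{sec:star}

The radical is at the center. Here $c=\frac{(n-1)(\beta+1)}{n\beta+2(n-1)}\,\tau$, and $\lambda$ has the sign of $\beta-\sqrt{n-1}$.

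\subsection{Weighted activity level}

Set
$$
\delta_1(\beta)=\frac{n\beta+2(n-1)}{(n-1)(\beta+1)^2},\qquad
\delta_2(\beta)=\frac{\beta(\beta+1)}{\beta+n-1}\,\delta_1(\beta),\qquad
\delta_3(\beta)=\beta\,\delta_1(\beta).
$$
These are the values of $\tau$ at which $c$ equals $g$, $b$ and $1-g$, respectively. Set also
\begin{align*}
A&=\frac{r+1}{\tau(\beta+1)}-r, & k_0&=\min\{k\geq0:\lambda^{2k+1}>A\},\\
B&=\frac{\beta(r+1)}{\tau(\beta+1)}-r, & k_1&=\min\{k\geq1:\lambda^{2k}\leq B\}.
\end{align*}

\begin{theorem}
\label{th:sa}
Consider \eqref{eq:model} on the star centered at the radical, in the WAL setting.
\begin{itemize}
\item[i)] Let $\beta>\sqrt{n-1}$. Then $\ai=\1$ if $\tau<\delta_1(\beta)$, $\ai=0$ if $\tau>\delta_2(\beta)$, and the network is frozen otherwise.
\item[ii)] Let $1\leq\beta\leq\sqrt{n-1}$. If $\beta=1$ and $\tau=\delta_1(1)$, the network alternates. In all other cases, $\ai=\1$ if $k_0\geq k_1$, and $\ai=0$ if $k_0<k_1$.
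\item[iii)] Let $\beta<1$. Then $\ai=\1$ if $\tau<\delta_3(\beta)$, $\ai=0$ if $\tau>\delta_1(\beta)$, and the network alternates otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
Items i) and iii) are Corollary~\ref{cor:window}, since $g<b$ in the former and $1-g<g$ in the latter. For ii), formula \eqref{eq:xy} gives $T_0=2k_0+1$ and $T_1=2k_1$ in Lemma~\ref{lem:race}, ii). If both are infinite, passing to the limit gives $1-g\leq c\leq g$. As $g=\frac1{\beta+1}\leq\frac12$, this forces $\beta=1$ and $\tau=\delta_1(1)$. At that point $\tau<1$ requires $n\geq3$, so $\lambda<0$ and Corollary~\ref{cor:window} gives alternation.
\end{proof}

\begin{remark}
\label{rem:sa}
For $0<\rho<1$, let $\log_\rho z=+\infty$ when $z\leq0$. If $\lambda<0$, then
$$
k_0=\max\big\{0,\ \lfloor\log_{\lambda^2}(A/\lambda)\rfloor+1\big\},\qquad
k_1=\max\big\{1,\ \lceil\log_{\lambda^2}B\rceil\big\}.
$$
So $k_0\geq k_1$ is the criterion $\lceil\log_{\lambda^2}(A/\lambda)\rceil\geq\lceil\log_{\lambda^2}B\rceil$ of \cite{GG16}, unless the first logarithm is an integer or a lower limit on $k$ is binding. The lower limits matter. For $n=11$, $\beta=3$, $\tau=\frac12$ one has $\lambda=-\frac1{52}$, $A/\lambda=54$ and $B=\frac{79}{26}$; both ceilings are zero, yet $a(1)=0$. Moreover, \cite{GG16} does not list the exceptional point in ii), and assigns the endpoint $\tau=\delta_3(\beta)$ in iii) to $\ai=\1$.
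\end{remark}

\subsection{Uniform activity level}

Let $\mu(\beta)=\dfrac{n\beta+2(n-1)}{2(n-1)(\beta+1)}$, which is the value of $\tau$ at which $c=\frac12$. Set
\begin{align*}
C&=1-\frac{r+1}{rn\tau}, & t_0&=\min\{t\geq1:\lambda^t<C\},\\
D&=\frac{r+1}{2\tau}-r, & t_1&=\min\{t\geq1:\lambda^t\leq D\}.
\end{align*}

\begin{theorem}
\label{th:sb}
Consider \eqref{eq:model} on the star centered at the radical, in the UAL setting.
\begin{itemize}
\item[i)] Let $\beta\geq\sqrt{n-1}$. Then $\ai=\1$ if $t_0\geq t_1$, and $\ai=0$ otherwise.
\item[ii)] Let $\beta<\sqrt{n-1}$. Then $\ai=\1$ if $\tau<\mu(\beta)$, $\ai=0$ if $\tau>\mu(\beta)$, and the network alternates if $\tau=\mu(\beta)$.
\end{itemize}
\end{theorem}

\begin{proof}
i) By \eqref{eq:xy}, $t_0$ and $t_1$ are the times of Lemma~\ref{lem:race}, i). If both were infinite, then $\frac12\leq c\leq\frac1n$. This would require $n=2$, but then $c=\frac\tau2<\frac12$.

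ii) Apply Corollary~\ref{cor:window} with $g=1-g=\frac12$.
\end{proof}

\begin{remark}
\label{rem:sb}
If $\lambda>0$, then $t_0=\lfloor\log_\lambda C\rfloor+1$ and $t_1=\max\{1,\lceil\log_\lambda D\rceil\}$. So $t_0\geq t_1$ is the criterion $\lceil\log_\lambda C\rceil\geq\lceil\log_\lambda D\rceil$ of \cite{GG16}, unless $\log_\lambda C$ is an integer. In that case the printed criterion can fail. For $n=5$, $\beta=8$, $\tau=\frac35$ one has $\lambda=C=\frac59$ and $D=\frac13$. The two ceilings are $1$ and $2$, but $t_0=t_1=2$ and $\ai=\1$.
\end{remark}

\section{Ring graph}
\label{sec:ring}

As in \cite{GG16}, let $n=2h+1$ be odd and $\beta\geq1$. The ring with $n=3$ is the complete graph, so assume $n\geq5$. Put $\hbar=\lfloor h/2\rfloor$, the largest integer below $n/4$.

For $j\in\mathbb{Z}$, let $x_j(t)$ be the threshold of the agent $j$ steps clockwise from the radical. This sequence is even and $n$-periodic in $j$, so $x_{h+1}=x_h$. It satisfies
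\begin{equation}
\label{eq:heat}
x_j(t+1)=v\,x_{j-1}(t)+(1-2v)\,x_j(t)+v\,x_{j+1}(t),\qquad v=\frac1{\beta+2}\leq\frac13 .
\end{equation}
The matrix $G$ has weights $g,\,1-2g,\,g$, where $g=v$ for WAL and $g=\frac13$ for UAL. With $c=\frac{n-1}{n}\tau$,
\begin{equation}
\label{eq:fourier}
x_j(t)=c-\frac{2\tau}{n}\sum_{k=1}^h\lambda_k^t\cos\frac{2\pi jk}{n},\qquad
\lambda_k=1-2v+2v\cos\frac{2\pi k}{n}.
\end{equation}
Indeed, each term solves \eqref{eq:heat}. The initial values agree because $1+2\sum_{k=1}^h\cos\frac{2\pi jk}{n}$ equals $n$ when $n$ divides $j$, and $0$ otherwise. Since $|\lambda_k|<1$, all thresholds tend to $c$. The functions used in \cite{GG16} are
$$
q_0(\beta)=\frac{n-1}{n\beta},\qquad q_j(\beta)=\frac1\tau\inf_{t\geq0}x_j(t),\quad j=1,\dots,h .
$$
Let $\alpha_j$ be the action vector in which exactly the agents within distance $j$ of the radical are active. Thus $\alpha_0=e$ and $\alpha_h=\1$.

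The first lemma is a maximum principle for differences.

\begin{lemma}
\label{lem:mp}
Let $w_i(t)$ be a solution of \eqref{eq:heat} that is even in $i$, let $d_i=w_{i+1}-w_i$, and let $L\geq0$. Suppose that $d_i(0)\geq0$ for $0\leq i<L$, and that $d_L(t)\geq0$ for all $t$. Then $d_i(t)\geq0$ for $0\leq i\leq L$ and all $t$.
\end{lemma}

\begin{proof}
The differences also solve \eqref{eq:heat}, and $d_{-1}=-d_0$ gives $d_0(t+1)=(1-3v)d_0(t)+v\,d_1(t)$. So for $0\leq i<L$, $d_i(t+1)$ is a nonnegative combination of $d_0(t),\dots,d_L(t)$. Induction on $t$ concludes.
\end{proof}

\begin{lemma}
\label{lem:ring}
On the ring with odd $n\geq5$ and $\beta\geq1$:
\begin{itemize}
\item[i)] $x_0(t)\leq x_1(t)\leq\dots\leq x_h(t)$ for all $t$;
\item[ii)] for $1\leq j\leq\hbar$, the infimum $\tau q_j$ is attained and is less than $c$;
\item[iii)] for $\hbar<j\leq h$, one has $x_j(t)>c$ for all $t$, and hence $\tau q_j=c$.
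\end{itemize}
\end{lemma}

\begin{proof}
i) Apply Lemma~\ref{lem:mp} with $w=x$ and $L=h$, for which $d_L=0$.

ii) Since $n\geq5$, one has $\lambda_1>\frac13$ and $\lambda_1>\lambda_k\geq-\frac13$ for $2\leq k\leq h$. So the term $k=1$ dominates the sum in \eqref{eq:fourier}. By the sign of $\cos\frac{2\pi j}{n}$, for all large $t$,
\begin{equation}
\label{eq:late}
x_j(t)<c\quad\text{if } 1\leq j\leq\hbar,\qquad x_j(t)>c\quad\text{if }\hbar<j\leq h .
\end{equation}
A sequence that tends to $c$ and takes a value below $c$ attains its infimum.

iii) Reflect about agent $j$: let $w_i=-x_{j+i}-x_{j-i}$ and $L=h-j$. Since $1\leq 2j-h\leq h$, one has $w_i(0)=-2\tau$ for $0\leq i\leq L$. By $x_{h+1}=x_h$ and item i),
$$
d_L(t)=x_{2j-h}(t)-x_{2j-h-1}(t)\geq0 .
$$
Lemma~\ref{lem:mp} gives $d_0=2x_j-x_{j-1}-x_{j+1}\geq0$, so $x_j(t+1)-x_j(t)=-v\,d_0(t)\leq0$. Thus $x_j(t)$ is nonincreasing in $t$. By \eqref{eq:late} it exceeds $c$ for large $t$, and therefore for all $t$.
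\end{proof}

The next lemma determines the actions from the thresholds, in both settings.

\begin{lemma}
\label{lem:reach}
On the ring with odd $n\geq5$ and $\beta\geq1$, let $J$ be the largest $j\in\{0,\dots,h\}$ such that $x_j(t)\leq g$ for some $t\geq0$. If $J\geq1$, then $\ai=\alpha_J$. If $J=0$, the network is frozen when $c\leq1-2g$, and $\ai=0$ otherwise.
\end{lemma}

\begin{proof}
Every nonzero weight of $G$ is at least $g$. If $\tau\leq g$, then $J=h$, and one active agent in a neighborhood always suffices for activation, so $a(h)=\1$. Assume $\tau>g$.

\emph{An agent whose threshold is at most $g$ is active.} This is true at $t=0$. If a threshold is at most $g$ at time $t+1$, then so was one of the thresholds of which it is the average. By induction the owner of the latter was active at time $t$, and contributes at least $g$ to the activity level.

\emph{No agent at distance greater than $J$ is ever active.} Since $n$ is odd, such an agent has at most one neighbor within distance $J$ of the radical. The first of them to become active would therefore see a level of at most $g$, whereas its threshold exceeds $g$.

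Let $J\geq1$ and choose $t$ with $x_J(t)\leq g$. The two claims and Lemma~\ref{lem:ring}, i) give $a(t)=\alpha_J$. Since \eqref{eq:heat} preserves the sum of the thresholds, the $n$ nonnegative numbers $\tau-\theta_i(t)$ add up to $\tau$. At least two of them are at least $\tau-g$, so $\tau\leq2g\leq1-g$. Each active agent of $\alpha_J$ has at most one inactive neighbor, and hence sees a level of at least $1-g\geq\tau$. Thus $\alpha_J$ persists.

Let $J=0$. Only the radical can be active, and it remains so as long as $x_0(t)\leq1-2g$. Being the smallest threshold, $x_0(t)$ is at most the mean $c$, and it tends to $c$. The claim follows.
\end{proof}

Finally, Lemma~\ref{lem:ring} locates $J$:
\begin{equation}
\label{eq:J}
J\geq j\iff
\begin{cases}
\tau\leq g/q_j(\beta), & 1\leq j\leq\hbar,\\[1mm]
\tau<g/q_j(\beta)=\frac{n}{n-1}\,g, & \hbar<j\leq h.
\end{cases}
\end{equation}

\subsection{Weighted activity level}

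\begin{theorem}
\label{th:ra}
Consider \eqref{eq:model} on the ring with odd $n\geq5$ and $\beta\geq1$, in the WAL setting.
\begin{itemize}
\item[i)] If $\tau<\frac{n}{(n-1)(\beta+2)}$, then $\ai=\1$. If equality holds, then $\ai=\alpha_\hbar$.
\item[ii)] If $\frac{1}{(\beta+2)q_{j+1}(\beta)}<\tau\leq\frac{1}{(\beta+2)q_j(\beta)}$ with $j\in\{0,\dots,\hbar\}$, then $\ai=\alpha_j$.
\item[iii)] If $\tau$ exceeds both $\frac{1}{(\beta+2)q_0(\beta)}$ and $\frac{1}{(\beta+2)q_1(\beta)}$, then $\ai=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:reach} and \eqref{eq:J}, with $g=\frac1{\beta+2}$. The condition $c\leq1-2g$ reads $\tau\leq g/q_0$.
\end{proof}

\subsection{Uniform activity level}

\begin{theorem}
\label{th:rb}
Consider \eqref{eq:model} on the ring with odd $n\geq5$ and $\beta\geq1$, in the UAL setting.
\begin{itemize}
\item[i)] If $\tau<\frac{n}{3(n-1)}$, then $\ai=\1$. If equality holds, then $\ai=\alpha_\hbar$.
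\item[ii)] If $\frac{1}{3q_{j+1}(\beta)}<\tau\leq\frac{1}{3q_j(\beta)}$ with $j\in\{1,\dots,\hbar\}$, then $\ai=\alpha_j$.
\item[iii)] If $\tau>\frac{1}{3q_1(\beta)}$, then $\ai=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:reach} and \eqref{eq:J}, with $g=\frac13$. When $J=0$, one has $c>\tau q_1>\frac13=1-2g$.
\end{proof}

\begin{remark}
\label{rem:ring}
In \cite{GG16} the intervals in items i) and ii) of both theorems contain their endpoints, so that a common endpoint receives two different limits. The statements above give the correct one. The bound in Theorem~\ref{th:rb}, iii) is printed there as $\frac{n-1}{3n}$, which contradicts item i); the accompanying proof uses $\frac1{3q_1(\beta)}$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The classification of \cite{GG16}, with the corrections noted above, has been derived mainly from order properties of averaging. On complete and star graphs, the three inequalities \eqref{eq:order} reduce the dynamics to the comparison of two times. On odd rings with $\beta\geq1$, the ordinary agents that end up active are exactly those whose threshold is at some time no larger than the weight of one adjacent agent.

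Rings with even $n$ or with $\beta<1$ lie outside the results of \cite{GG16}, and have not been treated here. For even $n$, the agent opposite the radical is reached from both sides, so Lemma~\ref{lem:reach} must be modified. For $\beta<1$, the coefficient $1-3v$ in Lemma~\ref{lem:mp} is negative, and the thresholds are no longer ordered by distance.

\end{document}
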